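\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[Boundary Convergence of Variable Bregman Majorization-Minimization]
{Finite Length and Boundary Convergence of the Variable Bregman
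Majorization-Minimization Algorithm, with an Application to Penalized Poisson Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
The Variable Bregman Majorization-Minimization (VBMM) algorithm is known to converge
subsequentially on convex problems when its iterates stay in a compact subset of the open
domain of the Bregman kernels. We study it without this restriction. Our kernels depend on
the current point in a Lipschitz way, and their curvature may blow up like
$\mathrm{dist}^{-p}$, $p<2$, along the facets of a polyhedron, as for weighted entropies.
For every convex objective, we prove that bounded iterates have finite length and converge
to a minimizer, possibly on the boundary, and that the values converge at the rate $o(1/k)$.
We assume neither uniqueness of the minimizer, nor a Kurdyka-\L ojasiewicz inequality, nor
summable variation of the kernels. The result fails for $p=2$, and it fails for entropies
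whose weights are H\"older continuous of every order less than one. As an application, we
obtain the same guarantees for penalized EM reconstruction with variable curvatures.

\noindent{\bf Keywords.} Bregman divergence; majorization-minimization; variable metric;
self-contracted sequence; EM algorithm.}

\section{Introduction}

We are concerned with the composite convex program
\begin{equation}\label{eq:problem}
\underset{x\in\R^d}{\mathrm{minimize}}\; F(x)=f(x)+g(x),
\end{equation}
in which $f$ is differentiable on an open convex set $\cD$ and $g$ may be nonsmooth. Often
$\cD$ is the interior of a polyhedron and the solutions lie on its boundary: a reconstructed
image has dark pixels, or a mixture has unused components.

If $f$ is smooth relative to a single kernel $h$, the Bregman Proximal Gradient method
applies. For kernels such as the Boltzmann-Shannon entropy, its values converge at the rate
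$O(1/k)$ and its iterates converge, even to boundary solutions \cite{BBT}. The reason is that
the Bregman divergence $D_h(z,x^k)$ decreases for each minimizer $z$.

The VBMM algorithm of Martin, Pesquet, Steidl and Ben Ayed \cite{MPSB} (see also
\cite{Rossignol}) obtains tighter majorants from a kernel $h_y$ that depends on the current
point $y$. This destroys the Lyapunov function. The main result of \cite{MPSB}, its
Proposition~3.1, assumes that the iterates remain in a compact subset of $\cD$. Under two
uniformity conditions on the kernels, it states that the cluster points are minimizers and
that $F(x^k)\to\min F$. It gives no rate, and it yields convergence of $(x^k)$ only when the
minimizer is unique.

Two routes to convergence of the whole sequence are available in the literature. The first
requires $D_{h_{x^{k+1}}}\le(1+\eta_k)D_{h_{x^k}}$ with $\sum_k\eta_k<+\infty$
\cite{Nguyen,BC}. When the kernel is dictated by the iterate, this is a hypothesis on the
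unknown trajectory. The second uses the Kurdyka-\L ojasiewicz (K\L) property and also covers
nonconvex problems. It is followed by Adly et al.\ \cite{Adly}, who require
$\dom g\subset\cD$, and by Mukkamala and Ochs \cite{MO}, who require all cluster points to
lie in $\cD$. Both therefore exclude boundary limits. For a fixed kernel, boundary limits are
treated in \cite{CS} through a scaled K\L\ inequality; see also \cite{CFS}.

Our main result, Theorem~\ref{th:main}, dispenses with interiority, uniqueness, summability
and the K\L\ property at once. It applies, for instance, to
\[
h_y(x)=\sum_{i=1}^d a_i(y)\,x_i\ln x_i+\tfrac12\langle x,A(y)x\rangle ,
\]
where $a_i>0$ and $A\succeq0$ are locally Lipschitz on the closed orthant. It asserts that
bounded iterates have finite length, that they converge to a minimizer, and that
$F(x^k)-\min F=o(1/k)$. The theorem asks for more structure on the kernels than
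\cite[Proposition~3.1]{MPSB}, and some structure is unavoidable. With weights $a_i$ that are
smooth in $\cD$ and bounded between positive constants, the algorithm can converge to a
non-optimal vertex of a linear program. With weights that are H\"older continuous up to the
boundary, of every order less than one, it can fail to converge. For unstructured kernels, we
note that a single cluster point in $\cD$ is enough for optimality
(Proposition~\ref{prop:interior}).

The proof draws on the theory of self-contracted curves. Bounded curves of this kind have
finite length in Euclidean spaces \cite{MP,DDDL}, in compact subsets of Riemannian manifolds
\cite{DDDR}, in finite-dimensional normed spaces \cite{ST}, and in a wide class of metric
spaces \cite{Zolotov}. The Euclidean theory was applied to proximal gradient iterates in
\cite{BD}. We borrow the potential function of \cite[Lemma~11]{Zolotov}. Two new difficulties
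arise here. The square root of a Bregman divergence satisfies no triangle inequality near the
boundary, even up to a constant. Moreover, each change of kernel causes an error, and the
accumulated error is exponential in the very length that we wish to bound.

Section~\ref{sec:problem} describes the algorithm and the class of kernels.
Section~\ref{sec:convergence} proves the main theorem, and Section~\ref{sec:sharp} contains
the counterexamples. Section~\ref{sec:application} treats penalized Poisson likelihood.

We write $x^k$ for iterates and $x_i$ for coordinates. The letter $C$ denotes a positive
constant whose value may change from line to line.

\section{Problem and algorithm}\label{sec:problem}

Let $\cD\subseteq\R^d$ be open and convex. In contrast with \cite{MPSB}, we let $\dom g$
reach the boundary of $\cD$.

\begin{assumption}\label{as:fg}
The functions $f,g\colon\R^d\to\R\cup\{+\infty\}$ are proper, convex and lower
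semicontinuous, $f$ is finite and differentiable on $\cD$, $\dom g\subseteq\overline{\cD}$,
and $\dom g\cap\cD\neq\varnothing$.
\end{assumption}

By convexity along segments ending in $\dom g\cap\cD$, we have $\inf_\cD F=\inf F$. For a
differentiable function $h$, set $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$.

\begin{assumption}\label{as:h}
For each $y\in\cD$, the kernel $h_y$ is strictly convex and differentiable on $\cD$, the
function
\[
q_y(x)=f(y)+\langle\nabla f(y),x-y\rangle+D_{h_y}(x,y)
\]
majorizes $f$ on $\cD$, and $g+q_y$ attains its minimum over $\cD$.
\end{assumption}

The last condition only says that the iteration is well defined. It holds when $h_y$ is a
Legendre function whose domain has interior $\cD$ and $g+q_y$ is coercive. Starting from
$x^0\in\cD$, the VBMM algorithm iterates
\begin{equation}\label{eq:VBMM}
(\forall k\in\N)\qquad x^{k+1}=\arg\min_{x\in\cD}\; g(x)+q_{x^k}(x).
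\end{equation}

We next describe the kernels covered by the main theorem.

\begin{definition}[Subcritical curvature]
A continuous function $\omega\colon(0,1]\to(0,+\infty)$ is \emph{subcritical} if there exist
$K\ge1$ and $p\in(0,2)$ such that
\begin{equation}\label{eq:sub}
K^{-1}\omega(t)\le\omega(s)\le K(t/s)^p\,\omega(t)\qquad\text{for }0<s\le t\le1 .
\end{equation}
We then set $\sd_\omega(a,b)=\int_a^b(t-a)\,\omega(t)\,dt$. This is $D_\nu(a,b)$ for any
$\nu$ with $\nu''=\omega$.
\end{definition}

\begin{definition}[Regular family]\label{def:regular}
Let $\cB\subset\R^d$ be bounded, open and convex. A family $(\phi_y)_{y\in\cB}$ is
\emph{regular on $\cB$} if
\[
(\forall x,y\in\cB)\qquad \phi_y(x)=\sum_{m=1}^M\nu_{m,y}\big(u_m(x)\big)+\psi_y(x),
\]
where the functions $\nu_{m,y}$ and $\psi_y$ are of class $C^2$ and
\begin{enumerate}
\item $u=(u_1,\dots,u_M)$ is an injective affine map with $u(\cB)\subseteq(0,1]^M$;
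\item each $\nu_{m,y}''$ is subcritical and, for some $\Lambda_0\ge0$,
$\nu_{m,y}''\le e^{\Lambda_0\|y-y'\|}\nu_{m,y'}''$ on $(0,1]$ for all $m$ and all
$y,y'\in\cB$;
\item $(y,x)\mapsto\nabla^2\psi_y(x)$ is Lipschitz on $\cB\times\cB$, with positive
semidefinite values.
\end{enumerate}
\end{definition}

The interval $(0,1]$ is only a normalization, since each $u_m$ can be rescaled.

\begin{example}\label{ex:poly}
Let $\cD=\{x\mid c_m(x)>0,\ 1\le m\le M\}$, with $c_m$ affine, and let
\[
\phi_y(x)=\sum_{m=1}^Ma_m(y)\,\nu_m\big(c_m(x)\big)+\tfrac12\langle x,A(y)x\rangle,
\qquad \nu_m''(t)=t^{-p_m},\quad 0\le p_m<2 .
\]
The value $p_m=1$ gives the Boltzmann-Shannon entropy, and the other values give power
kernels. Suppose that $a_m>0$ and $A\succeq0$ are locally Lipschitz on $\overline\cD$. If
$(c_1,\dots,c_M)$ is injective, the family is regular on every bounded open convex subset of
$\cD$. The same is true without injectivity if $A\succ0$ on $\overline\cD$. Indeed, one can
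then move a small multiple of $\sum_ix_i^2$ from the quadratic term into the sum.
\end{example}

\begin{example}
Suppose that $(y,x)\mapsto\nabla^2\phi_y(x)$ is locally Lipschitz and positive definite on
$\cD\times\cD$. Splitting off a small multiple of $\sum_ix_i^2$ shows that the family is
regular on $\cB$ whenever $\overline\cB\subset\cD$. This covers the kernels designed in
\cite{MPSB} for Dirichlet estimation.
\end{example}

\section{Convergence analysis}\label{sec:convergence}

The goal of this section is Theorem~\ref{th:main}. Most of the work goes into
Proposition~\ref{prop:length}, a length bound in which the objective function does not
appear. We begin with the descent inequality of \cite[Lemma~3.2]{MPSB}, whose short proof we
repeat because our assumptions are slightly different.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:fg} and~\ref{as:h}, the sequence $(F(x^k))_{k\in\N}$ is
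nonincreasing and
\[
(\forall k\in\N)(\forall z\in\cD)\qquad
F(x^{k+1})-F(z)\le D_{h_{x^k}}(z,x^k)-D_{h_{x^k}}(z,x^{k+1}).
\]
\end{lemma}

\begin{proof}
Put $y=x^k$ and $x=x^{k+1}$. The optimality condition in \eqref{eq:VBMM} gives
\begin{equation}\label{eq:opt}
g(x)-g(z)\le\langle\nabla q_y(x),z-x\rangle=q_y(z)-q_y(x)-D_{h_y}(z,x).
\end{equation}
Now use $f(x)\le q_y(x)$ and $q_y(z)\le f(z)+D_{h_y}(z,y)$. Monotonicity is the case $z=x^k$.
\end{proof}

The next observation shows that optimality is at risk only when \emph{all} cluster points lie
on the boundary. Its proof is the usual comparison along a segment; see, e.g., \cite{Mairal}.

\begin{proposition}\label{prop:interior}
Let Assumptions~\ref{as:fg} and~\ref{as:h} hold. Suppose that $(x^k)$ has a cluster point
$\bar x\in\cD$ and that $\nabla h_y(x)-\nabla h_y(y)\to0$ as $(x,y)\to(\bar x,\bar x)$. Then
$F(x^k)\to\min F$, every cluster point is a minimizer, and $(x^k)$ converges if the minimizer
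is unique.
\end{proposition}

\begin{proof}
Let $\bar F=\lim_kF(x^k)\ge F(\bar x)$. Take $z\in\cD\cap\dom g$, $t\in(0,1)$ and $k\ge1$,
and put $y=x^k$, $y_t=y+t(z-y)$. By \eqref{eq:VBMM} and convexity,
\[
F(x^{k+1})\le(g+q_y)(y_t)\le(1-t)F(y)+tF(z)+t\|z-y\|\,\|\nabla h_y(y_t)-\nabla h_y(y)\| .
\]
Let $k\to+\infty$ along a subsequence converging to $\bar x$, divide by $t$, and let $t\to0$.
This gives $\bar F\le F(z)$, so $\bar F=\inf F$. Cluster points are minimizers by lower
semicontinuity. If the minimizer is unique, the sublevel sets of $F$ are bounded, and the last
claim follows.
\end{proof}

In particular, the lower bound in \cite[Assumption~3.1]{MPSB} is not needed for these
conclusions. To reach the boundary we need two one-dimensional lemmas. The first contains a
reverse triangle inequality for monotone triples.

\begin{lemma}\label{lem:1d}
Let $\omega$ be subcritical and $\sd=\sd_\omega$. There exists $C$ such that, for all
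$a,b,c\in(0,1]$,
\begin{enumerate}
\item $\sd(a,b)\le C\omega(b)(a-b)^2$;
\item if $b$ lies between $a$ and $c$, then
$\sd(a,c)-\sd(a,b)\ge C^{-1}\big(\sd(b,c)+\sqrt{\sd(a,b)\,\sd(b,c)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $a\ge b$, use $\omega\le K\omega(b)$ on $[b,a]$. If $a<b$, then $a+r(b-a)\ge rb$ for
$r\in(0,1]$, so
\[
\sd(a,b)=(b-a)^2\int_0^1r\,\omega\big(a+r(b-a)\big)\,dr
\le K\omega(b)(b-a)^2\int_0^1r^{1-p}\,dr .
\]

(ii) Put $W=|\int_b^c\omega|$ and $G=\sd(a,c)-\sd(a,b)=\sd(b,c)+|a-b|W$. It suffices to show
that $\sd(a,b)\,\sd(b,c)\le CG^2$.

If $c\le2b$, then $\omega\ge\omega(b)/(4K)$ between $b$ and $c$. Hence
$\sd(b,c)\le|c-b|W\le4KW^2/\omega(b)$, and (i) gives
$\sd(a,b)\,\sd(b,c)\le C(a-b)^2W^2\le CG^2$.

If $c>2b$, then $a\le b$, so $\sd(a,b)\le C\omega(b)b^2$ by (i). On the other hand,
$\sd(b,c)\ge\sd(b,2b)\ge\omega(b)b^2/(8K)$. Thus
$\sd(a,b)\,\sd(b,c)\le C\sd(b,c)^2\le CG^2$.
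\end{proof}

For the entropy, $(0,1]$ cannot be covered by finitely many sets on which the divergence is
small, because $\sd(a,b)\to+\infty$ as $b\to0$. The following substitute provides a few
classes on which the divergence is either small or extremely large.

\begin{lemma}\label{lem:partition}
Let $\omega$ be subcritical, $\sd=\sd_\omega$, and $q\ge1$. There exists $C$ such that, for
every $\eps\in(0,1/2]$, the interval $(0,1]$ has a partition into at most $C/\eps$ classes
with the following properties:
\begin{enumerate}
\item if $a$ and $b$ are in the same class, then either $\sd(a,b)\le C\eps^2$ or
$\sd(a,b)>\exp(\eps^{-q})$;
\item for all $b\in(0,1]$ and $R\ge1$, the set $\{a\mid\sd(a,b)\le R^2\eps^2\}$ meets at most
$CR\ln(1/\eps)$ classes.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:1d}(i) and \eqref{eq:sub}, there is $C_0$ such that
\begin{equation}\label{eq:C0}
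\sd(a,b)\le C_0\,b^{-p}(a-b)^2 .
\end{equation}
Fix $\kappa\in(1,2/p)$. Let $J\ge1$ be the least integer for which $\sigma=2^{-J}$ satisfies
$C_0\sigma^{2-\kappa p}\le\eps^2$. Then $J\le C\ln(1/\eps)$.

\emph{Classes in $(\sigma,1]$.} Let $t=2^{-j}$ with $0\le j<J$. On $I=(t/2,t]$ we have
$\omega(t)/K\le\omega\le4K\omega(t)$. Cut $I$ into intervals of length
$\eps/\sqrt{\omega(t)}$ and at most one shorter interval, and make each of them a class.
There are at most $1+Ct^{1-p/2}/\eps$ of them, hence at most $C/\eps$ over all $j$. Within
each of these classes, $\sd\le2K\eps^2$.

For any $b\in(0,1]$, the function $\sd(\cdot,b)$ is nonnegative, and its second derivative is
at least $\omega(t)/K$ on $I$. If it is at most $R^2\eps^2$ at two points $a,a'\in I$,
evaluating it at their midpoint gives $|a-a'|\le\sqrt{8K}R\eps/\sqrt{\omega(t)}$. So the set
in (ii) meets at most $CR$ classes in $I$, and at most $CRJ$ classes in $(\sigma,1]$.

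\emph{Classes in $(0,\sigma]$.} Let $\xi_0=\sigma$ and, as long as $\xi_j>0$, let
\[
\xi_{j+1}=\inf\{b\in(0,\xi_j]\mid\sd(\xi_j,b)\le\eps^2\},\qquad I_j=(\xi_{j+1},\xi_j].
\]
If $\xi_{j+1}>0$, then $\eps^2=\sd(\xi_j,\xi_{j+1})\le C_0\xi_{j+1}^{-p}\xi_j^2$. By the
choice of $\sigma$, it follows in all cases that
\begin{equation}\label{eq:xi}
\xi_{j+1}\le\xi_j^{\kappa}.
\end{equation}
Hence the intervals $I_j$ partition $(0,\sigma]$. Let $n\ge3$ be the least integer such that
$\eps^2\,2^{\kappa^{n-2}-1}>\exp(\eps^{-q})$. Then $n\le C\ln(1/\eps)$. We group the $I_j$
into at most $n$ classes according to the residue of $j$ modulo $n$. The bound on the number
of classes and property (ii) follow.

It remains to check (i) for $a,b$ in one of these classes. If $a\le b$, then \eqref{eq:C0}
gives $\sd(a,b)\le C_0\sigma^{2-p}\le\eps^2$. If $a>b$ and both lie in $I_j$, then
$\sd(a,b)\le\sd(\xi_j,b)\le\eps^2$. Otherwise $a\in I_j$ and $b\le\xi_{j+n}$ for some $j$. Put
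$s=\xi_{j+n-1}<a$. Since $a-t\ge(a/s)(s-t)$ for $t\ge0$, we get from \eqref{eq:xi}
\[
\sd(a,b)\ge\frac as\,\sd(s,\xi_{j+n})=\frac as\,\eps^2
\ge\xi_{j+1}^{\,1-\kappa^{n-2}}\eps^2\ge2^{\kappa^{n-2}-1}\eps^2>\exp(\eps^{-q}).\qedhere
\]
\end{proof}

The next lemma is a variant of \cite[Lemma~11]{Zolotov}, and it uses the same kind of
potential. The difference is that $\delta$ is not required to satisfy a triangle inequality.

\begin{lemma}\label{lem:comb}
Let $Z\subset\N$ be finite, with at least two elements, and let $\theta\in(0,1]$. Suppose
that each pair $i<j$ in $Z$ carries a number $\delta(i,j)\ge0$ and one of $N$ colors. Call a
triple $i<j<s$ \emph{aligned} if $(i,j)$ and $(j,s)$ have the same color. Assume that
$\delta(i,s)\ge\delta(j,s)$ for all triples $i<j<s$, and that
\[
\delta(i,s)\ge\delta(j,s)+\theta\,\delta(i,j)\qquad\text{for all aligned triples.}
\]
Then the sum of $\delta(i,j)$ over the pairs of consecutive elements of $Z$ is at most
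$C\max\delta$, where $C$ depends only on $N$ and $\theta$.
\end{lemma}

\begin{proof}
Relabel $Z$ in reverse order as $\{0,1,2,\dots\}$. The hypotheses then say that
$\delta(a,c)\ge\delta(a,b)$ for $a<b<c$, and that
$\delta(a,c)\ge\delta(a,b)+\theta\delta(b,c)$ if the triple is aligned.

Put $n=2^N+1$. By a classical pigeonhole argument, every $n$-element set $S\subseteq Z$
contains an aligned triple. Indeed, attach to each $b\in S$ the set of colors of the pairs
$(a,b)$ with $a\in S$, $a<b$. Two elements $b<c$ receive the same set. This set contains the
color of $(b,c)$, which is therefore also the color of some $(a,b)$.

Let $\tau=\theta/n$ and $\delta(a,a)=0$. For $S=\{s_1<\dots<s_r\}$ with $r\le n$, put
$s_j=s_r$ for $r<j\le n$ and define
\[
\Phi(S)=\sum_{i=1}^r\tau^iR_i,\qquad R_i=\sum_{j=i+1}^n\delta(s_i,s_j).
\]
Then $0\le\Phi(S)\le2\max\delta$. We consider two operations on $S$.

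\emph{Insertion} of an element $c>s_r$, when $r<n$. No $R_i$ decreases, and $R_r$ grows from
$0$ to at least $\delta(s_r,c)$. So $\Phi$ grows by at least $\tau^n\delta(s_r,c)$.

\emph{Deletion} of $s_\beta$, when $(s_\alpha,s_\beta,s_r)$ is aligned for some
$\alpha<\beta<r$. For $i<\beta$, the term $\delta(s_i,s_\beta)$ of $R_i$ is replaced by
$\delta(s_i,s_r)$. Thus $R_i$ does not decrease, and $R_\alpha$ grows by at least
$\theta\delta(s_\beta,s_r)$. The sum $R_\beta\le n\,\delta(s_\beta,s_r)$ disappears. Each later
sum keeps all its terms and receives a larger weight. Since
$\tau^\alpha\theta\ge\tau^\beta n$, the potential $\Phi$ does not decrease.

Start from $S=\{0\}$ and insert $1,2,\dots$ in turn. After each insertion, perform deletions
until no aligned triple is left. This is possible because every aligned triple ends at the
element just inserted. It guarantees that $r<n$ before the next insertion. Adding up the gains
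proves the lemma with $C=2\tau^{-n}$.
\end{proof}

Now let $(\phi_y)$ be regular on $\cB$, fix $x^0\in\cB$, and write $D_y=D_{\phi_y}$. Put
$\omega_m=\nu''_{m,x^0}$ and
\[
\Delta_m(z,x)=\sd_{\omega_m}\big(u_m(z),u_m(x)\big),\qquad\Delta=\sum_{m=1}^M\Delta_m .
\]
In the rest of this section, constants depend only on $\cB$, the family, and $x^0$. Each
$\omega_m$ is bounded away from zero, $u$ is injective, the ratios $\nu_{m,y}''/\omega_m$ lie
between positive constants, and $0\le D_{\psi_y}(z,x)\le C\|z-x\|^2$. Therefore, for all
$x,y,z\in\cB$,
\begin{equation}\label{eq:compare}
\|z-x\|^2\le C\Delta(z,x),\qquad C^{-1}\Delta(z,x)\le D_y(z,x)\le C\Delta(z,x).
\end{equation}
Moreover, $|D_{\psi_y}(z,x)-D_{\psi_{y'}}(z,x)|\le C\|y-y'\|\,\|z-x\|^2$. Together with
\eqref{eq:compare} and Definition~\ref{def:regular}(ii), this yields $\Lambda\ge0$ such that
\begin{equation}\label{eq:lip}
(\forall y,y'\in\cB)\qquad D_y\le e^{2\Lambda\|y-y'\|}D_{y'}\quad\text{on }\cB\times\cB .
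\end{equation}
Finally, Lemma~\ref{lem:1d}(i) shows that
\begin{equation}\label{eq:start}
\sup_{z\in\cB}D_{x^0}(z,x^0)<+\infty .
\end{equation}

\begin{proposition}\label{prop:length}
Let $(\phi_y)$ be regular on $\cB$ and let $x^0\in\cB$. There exists $L^*<+\infty$ such that
every finite sequence $x^0,\dots,x^n$ in $\cB$ with
\begin{equation}\label{eq:selfc}
D_{x^k}(x^s,x^{k+1})\le D_{x^k}(x^s,x^k)\qquad\text{for }0\le k<s\le n
\end{equation}
satisfies $\sum_{k<n}\|x^{k+1}-x^k\|\le L^*$.
\end{proposition}

\begin{proof}
Put $\ell_k=\|x^{k+1}-x^k\|$, $L=\sum_{k<n}\ell_k$, and $E(k,s)=\sqrt{D_{x^k}(x^s,x^k)}$. By
\eqref{eq:selfc}, \eqref{eq:lip} and \eqref{eq:compare}, for $k<s$,
\begin{align}
E(k+1,s)&\le e^{\Lambda\ell_k}E(k,s),\label{eq:onestep}\\
\ell_k&\le\|x^s-x^k\|+\|x^s-x^{k+1}\|\le CE(k,s).\label{eq:step}
\end{align}
We may assume throughout that $L$ exceeds a suitable constant. Set $\eps=L^{-1/(2M)}$.

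\smallskip
\emph{Step 1: cells.} By \eqref{eq:onestep} and \eqref{eq:start}, for $k<s$,
\[
\Delta(x^s,x^k)\le Ce^{2\Lambda L}\le e^{L^2}=\exp(\eps^{-4M}).
\]
Apply Lemma~\ref{lem:partition} with $q=4M$ to each $\omega_m$. We put two indices
$i,s\in\{0,\dots,n\}$ in the same \emph{cell} if, for every $m$, the numbers $u_m(x^i)$ and
$u_m(x^s)$ belong to the same class. There are at most $C\eps^{-M}=C\sqrt L$ cells. The last
display excludes the second alternative in Lemma~\ref{lem:partition}(i). Hence there is a
constant $C_1$ such that, with $\eta=C_1\eps$,
\begin{equation}\label{eq:cell}
E(i,s)\le\eta\quad\text{and}\quad\|x^i-x^s\|\le C\eps
\qquad\text{for $i<s$ in the same cell.}
\end{equation}
Say that an index $k$ is \emph{near} a cell $Z$ if $E(k,s)\le\eta$ for some $s\in Z$ with
$s>k$. In that case $\Delta_m(x^s,x^k)\le C\eps^2$ for every $m$. By
Lemma~\ref{lem:partition}(ii), each $k$ is near at most $C(\ln L)^M$ cells. Let $L_Z(i,j)$ be
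the sum of $\ell_k$ over the indices $k\in[i,j)$ that are near $Z$. Then
\begin{equation}\label{eq:overlap}
\sum_ZL_Z(0,n)\le C(\ln L)^ML .
\end{equation}
In Steps 2 and 3, we fix a cell $Z$ and indices $i<j<s$ in $Z$.

\smallskip
\emph{Step 2: approximate monotonicity.} Put $\bar E_k=\min\{E(k,s),\eta\}$ and let
$i\le k<j$. If $k$ is not near $Z$, then $\bar E_k=\eta\ge\bar E_{k+1}$. In any case,
\eqref{eq:onestep} gives
$\bar E_k\ge e^{-\Lambda\ell_k}\bar E_{k+1}\ge\bar E_{k+1}-\Lambda\eta\ell_k$. Summing over
$k$ and using \eqref{eq:cell}, we obtain
\begin{equation}\label{eq:mono}
E(i,s)\ge E(j,s)-\Lambda\eta\,L_Z(i,j).
\end{equation}

\smallskip
\emph{Step 3: aligned triples.} Let $w=x^{\min Z}$ and $A=\nabla^2\psi_w(w)$, and fix an
orthonormal basis of eigenvectors of $A$. The color of a pair $(i,j)$ in $Z$ consists of the
following data, where zero is counted as positive:
\begin{itemize}
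\item the signs of $u_m(x^j)-u_m(x^i)$ for $1\le m\le M$;
\item the signs of the coordinates of $x^j-x^i$ in the chosen basis;
\item the least index $m$ that maximizes $\Delta_m(x^j,x^i)$.
\end{itemize}
There are at most $M2^{M+d}$ colors. Suppose that $(i,j,s)$ is aligned, and write $a=x^s$,
$b=x^j$, $c=x^i$, $X=E(j,s)$ and $Y=E(i,j)$. By \eqref{eq:compare}, $\|a-b\|\le CX$ and
$\|b-c\|\le CY$. We estimate $D_c(a,c)-D_c(a,b)$ term by term.

For each $m$, the number $u_m(b)$ lies between $u_m(a)$ and $u_m(c)$. So the $m$th term of
$\phi_c$ contributes
\[
\int_{u_m(b)}^{u_m(c)}\big(t-u_m(a)\big)\,\nu''_{m,c}(t)\,dt
\ge C^{-1}\big(\Delta_m(a,c)-\Delta_m(a,b)\big)\ge0 .
\]
For the index $m$ recorded in the common color, $\Delta_m(a,b)\ge X^2/C$ and
$\Delta_m(b,c)\ge Y^2/C$. By Lemma~\ref{lem:1d}(ii), this term contributes at least
$c_0(XY+Y^2)$, for a constant $c_0\in(0,1]$.

The term $\psi_c$ contributes
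$D_{\psi_c}(b,c)+\langle\nabla\psi_c(b)-\nabla\psi_c(c),a-b\rangle$. By \eqref{eq:cell}, we
have $\|\nabla^2\psi_c-A\|\le C\eps$ on the segment $[b,c]$. The agreement of signs gives
$\langle A(b-c),a-b\rangle\ge0$. This contribution is therefore at least $-C\eps XY$.

Lastly, \eqref{eq:lip} and $X\le\eta$ give
$D_c(a,b)\ge(1-2\Lambda\|b-c\|)X^2\ge X^2-C\eps XY$. Altogether,
\[
E(i,s)^2=D_c(a,c)\ge X^2+(c_0-C\eps)XY+c_0Y^2 .
\]
Since $L$ is large, $C\eps\le c_0/2$. With $\theta=c_0/4$, we conclude that
\begin{equation}\label{eq:aligned}
E(i,s)\ge E(j,s)+\theta E(i,j)\qquad\text{for aligned triples.}
\end{equation}

\smallskip
\emph{Step 4: summation.} By \eqref{eq:mono} and \eqref{eq:aligned}, the function
$\delta(i,j)=E(i,j)+\Lambda\eta L_Z(i,j)$ satisfies the hypotheses of Lemma~\ref{lem:comb} on
$Z$. Also, $\delta\le\eta+\Lambda\eta L_Z(0,n)$. If $k\in Z$ has a successor $k'$ in $Z$, then
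$\ell_k\le C\delta(k,k')$ by \eqref{eq:step}. For the last element of $Z$ we use
$\ell_k\le\operatorname{diam}\cB$. Hence
\[
\sum_{k\in Z,\ k<n}\ell_k\le C+C\eps L_Z(0,n).
\]
Summing over the cells and using \eqref{eq:overlap}, we arrive at
\[
L\le C\sqrt L+C(\ln L)^M\,L^{1-1/(2M)} .
\]
This bounds $L$ by a constant.
\end{proof}

We can now state the main result. The scalar factors below play the role of inverse step
sizes, and no regularity is required of them.

\begin{assumption}\label{as:regular}
There is a bounded open convex set $U$ containing the closure of $\{x^k\mid k\in\N\}$ such
that, for $y\in\cB=\cD\cap U$, we have $h_y=\lambda_y\phi_y$, where $\lambda_y\in(0,1]$ and
$(\phi_y)$ is regular on $\cB$.
\end{assumption}

For the families of Example~\ref{ex:poly}, this only asks that the iterates be bounded. That
is automatic when $\operatorname{Argmin}F$ is nonempty and bounded.

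\begin{theorem}\label{th:main}
Let $(x^k)_{k\in\N}$ be generated by \eqref{eq:VBMM} under Assumptions~\ref{as:fg},
\ref{as:h} and~\ref{as:regular}. There are constants $L^*$ and $C^*$, depending only on $\cB$,
$(\phi_y)$ and $x^0$, such that:
\begin{enumerate}
\item $\sum_{k\in\N}\|x^{k+1}-x^k\|\le L^*$;
\item $(x^k)_{k\in\N}$ converges to a minimizer of $F$, which may lie on the boundary of $\cD$;
\item $\sum_{k\in\N}\big(F(x^{k+1})-\min F\big)/\lambda_{x^k}\le C^*$. In particular,
$F(x^k)-\min F\le C^*/k$ for $k\ge1$, and $F(x^k)-\min F=o(1/k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent}, for all $z\in\cB$ and $k\in\N$,
\begin{equation}\label{eq:fejer}
\big(F(x^{k+1})-F(z)\big)/\lambda_{x^k}\le D_{x^k}(z,x^k)-D_{x^k}(z,x^{k+1}).
\end{equation}

(i) For $z=x^s$ with $s>k$, the left-hand side is nonnegative. So \eqref{eq:selfc} holds for
every $n$, and Proposition~\ref{prop:length} applies.

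(ii) Let $n\ge1$ and let $z\in\cB$ satisfy $F(z)\le F(x^n)$. Put
$L_k=\sum_{j<k}\|x^{j+1}-x^j\|$ and $V_k=e^{-2\Lambda L_k}D_{x^k}(z,x^k)$. By \eqref{eq:lip}
and \eqref{eq:fejer}, for $k<n$,
\[
V_{k+1}\le e^{-2\Lambda L_k}D_{x^k}(z,x^{k+1})
\le V_k-e^{-2\Lambda L^*}\big(F(x^{k+1})-F(z)\big)/\lambda_{x^k}.
\]
Consequently,
\begin{equation}\label{eq:sum}
\sum_{k<n}\frac{F(x^{k+1})-F(z)}{\lambda_{x^k}}\le
C^*:=e^{2\Lambda L^*}\sup_{z'\in\cB}D_{x^0}(z',x^0).
\end{equation}
By (i), $(x^k)$ converges to some $\bar x\in\overline\cD\cap U$, and
$F(\bar x)\le\bar F:=\lim_kF(x^k)$. Suppose that $F(v)<\bar F$ for some $v\in\cD$. For small
$t>0$, the point $z=\bar x+t(v-\bar x)$ belongs to $\cB$ and satisfies $F(z)<\bar F$. Then
\eqref{eq:sum} gives $n(\bar F-F(z))\le C^*$ for all $n$, which is impossible. Hence
$F(\bar x)\le\bar F\le\inf_\cD F=\inf F$.

(iii) Take $z=x^n$ in \eqref{eq:sum} and let $n\to+\infty$. The two rates follow because
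$(F(x^k)-\min F)_{k\ge1}$ is nonincreasing and has sum at most $C^*$.
\end{proof}

\begin{remark}
By (i) and \eqref{eq:lip}, we have $D_{x^{k+1}}\le(1+\eta_k)D_{x^k}$ on $\cB\times\cB$, with
$\sum_k\eta_k<+\infty$. For regular families, summable variation of the kind assumed in
\cite{Nguyen,BC} is thus a consequence of the algorithm.
\end{remark}

\begin{remark}
The argument also gives information for a fixed kernel $\phi$ with $\psi=0$. Steps 2 and 3
then hold on the whole index set without error terms, and Lemma~\ref{lem:comb} yields
\[
\sum_{k\in\N}\sqrt{D_\phi(x^{k+1},x^k)}\le C\sup_{s\in\N}\sqrt{D_\phi(x^s,x^0)} .
\]
For the entropy, bounded iterates therefore have finite length in the Hellinger metric.
\end{remark}

\section{Sharpness of the assumptions}\label{sec:sharp}

In this section, $\dom g$ is compact, $f$ is linear, and the kernels are Legendre functions
whose domains have interior $\cD$. Assumptions~\ref{as:fg} and~\ref{as:h} hold in each example.

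\subsection{Bounded weights}

Let $\cD=(0,+\infty)^4$ and $f(x)=-x_1+3x_2-x_3+3x_4$. Let $g$ be the indicator function of
$\{x\in[0,5]^4\mid x_1+x_2=x_3+x_4\}$. Put $\Pi x=(x_3,x_4,x_1,x_2)$ and
\[
\bar a=\Big(\frac3{\ln(6/5)},\ \frac1{\ln5},\ \frac1{\ln(15/2)},\ \frac5{\ln(5/4)}\Big).
\]
Take a smooth $\chi\colon\R\to[0,1]$ with $\chi(1/3)=0$ and $\chi(3)=1$, and set
\[
h_y(x)=\sum_{i=1}^4a_i(y)\,x_i\ln x_i,\qquad
a(y)=\bar a+\chi(y_1/y_3)\,(\Pi\bar a-\bar a).
\]
The weights are smooth on $\cD$ and lie between positive constants. For $x^0=(1,4,3,2)$ and
$x^1=\frac25\Pi x^0$, we compute
\[
\nabla q_{x^0}(x^1)=(-1,3,-1,3)+(3,-1,-1,-5)=2\,(1,1,-1,-1).
\]
This vector is normal to the constraint hyperplane, so $x^1$ is the next iterate. The
computation is invariant under $\Pi$ and under scaling, whence $x^k=(2/5)^k\Pi^kx^0$. Thus
$x^k\to0$ and $F(x^k)\to0$, whereas $F(5,0,5,0)=-10$. Uniform equivalence of the kernels
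therefore does not even ensure convergence of the values to the minimum.

\subsection{The critical exponent}

The next two examples prescribe the trajectory first and then fit a convex function to it, in
the spirit of \cite{BP}. They use the freedom to choose the factors $\lambda_y$ small.

\begin{lemma}\label{lem:fit}
Let $(\phi_y)_{y\in\cD}$ be Legendre functions whose domains have interior $\cD$. Let $(x^k)$
be a bounded sequence of distinct points of $\cD$, and put
\[
S_k(z)=\langle\nabla\phi_{x^k}(x^{k+1})-\nabla\phi_{x^k}(x^k),\,z-x^{k+1}\rangle .
\]
Suppose that $\beta_k:=\inf_{s\ge k+2}S_k(x^s)>0$ for all $k$. Then $(x^k)$ is generated by
\eqref{eq:VBMM} with $f=0$, $h_y=\lambda_y\phi_y$ for some $\lambda_y\in(0,1]$, and a convex
function $g$ that is Lipschitz on its compact domain.
\end{lemma}

\begin{proof}
Let $Q$ be the closed convex hull of the sequence. Choose $\lambda_k\in(0,1]$ recursively so
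that $\lambda_k\|\nabla S_k\|\le1$ and $\lambda_k\max_Q(\beta_k-S_k)\le\lambda_j\beta_j$ for
all $j<k$. Let $g=\sup_k\lambda_k(\beta_k-S_k)$ on $Q$ and $g=+\infty$ elsewhere. At
$x^{k+1}$, the term of index $k$ equals $\lambda_k\beta_k$, the earlier terms are nonpositive,
and the later ones are at most $\lambda_k\beta_k$. Hence
$-\lambda_k\nabla S_k\in\partial g(x^{k+1})$. This is the optimality condition in
\eqref{eq:VBMM} for $\lambda_{x^k}=\lambda_k$. We set $\lambda_y=1$ at all other points.
\end{proof}

Take the fixed kernel $\phi(w,t)=w^2/2-\ln t$ on $\R\times(0,+\infty)$, which corresponds to
$p=2$, and let $x^k=((-1)^k/5,\,2^{-k})$. Then $S_k(x^s)\ge\frac14-\frac4{25}>0$ for
$s\ge k+2$. By Lemma~\ref{lem:fit}, this bounded nonconvergent sequence is a VBMM trajectory.
So Theorem~\ref{th:main} becomes false if $p=2$ is allowed in \eqref{eq:sub}.

\subsection{H\"older weights}

Identify $\R^2$ with $\mathbb C$, and write the points of $\cD=\R^3\times(0,+\infty)^2$ as
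$x=(v,w,t)$ with $v\in\mathbb C$, $w\in\R$ and $t\in(0,+\infty)^2$. For $y=(v',w',t')$, let
\begin{equation}\label{eq:holder}
\phi_y(x)=\tfrac12|v|^2+\tfrac12\big(w-\operatorname{Im}(\overline{v'}v)\big)^2
+\sum_{i=1}^2a_i(|v'|)\,t_i\ln t_i .
\end{equation}
If $a_1$ and $a_2$ are positive and Lipschitz, this family belongs to Example~\ref{ex:poly}.

\begin{proposition}\label{prop:holder}
There exist $a_1,a_2\colon[0,+\infty)\to[1,2]$, H\"older continuous of every order
$\alpha<1$, and a bounded nonconvergent sequence generated by \eqref{eq:VBMM} under
Assumptions~\ref{as:fg} and~\ref{as:h}, with $h_y=\lambda_y\phi_y$, $\lambda_y\in(0,1]$ and
$\phi_y$ given by \eqref{eq:holder}.
\end{proposition}

\begin{proof}
We construct a sequence to which Lemma~\ref{lem:fit} applies. Each step
$(v,w,t)\to(v^+,w^+,t^+)$ will satisfy $|v^+|<|v|$ and $w^+=w+\operatorname{Im}(\bar vv^+)$.
The second term of \eqref{eq:holder} then does not contribute to the function $S$ of this step.
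At a test point $(\hat v,\hat w,\hat t)$ we have $S=S'+S''$, where
\[
S'=\langle v^+-v,\hat v-v^+\rangle,\qquad
S''=\sum_{i=1}^2a_i(|v|)\ln(t_i^+/t_i)\,(\hat t_i-t_i^+).
\]
The weights $a_i(|v|)$ are equal to $1$ at the points of the sequence unless stated otherwise.

\smallskip
\emph{Construction of a block.} Suppose we are given a point $(v^*,w^*,t^*)$ with
$0<|v^*|\le1/2$ and $t^*\in(0,1)^2$, a tolerance $\eps\in(0,|v^*|/2]$, and a sign $\pm$. We
append finitely many points such that:
\begin{enumerate}[label=(\alph*)]
\item all new points satisfy $0<|v|,t_1,t_2\le\eps$;
\item for each new step, $S>0$ at the origin and at all points of the block that come after
the endpoint of that step;
\item $w$ moves monotonically in the direction $\pm$, by a total amount in $[1,2]$.
\end{enumerate}
By rotation invariance, we may assume that $v^*>0$. Put $\rho=\eps/2$.

For $\varphi\in(0,\pi/2)$, let $v_j=\rho\,(e^{\pm\mathrm i\varphi}\cos^2\varphi)^j$. The
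numbers $\pm\operatorname{Im}(\bar v_jv_{j+1})$ lie in $(0,1)$. Their sum over $j\in\N$ is
$\rho^2\cos^2\varphi\sin\varphi/(1-\cos^4\varphi)$, which tends to $+\infty$ as
$\varphi\to0$. Fix $\varphi$ and $J$ so that the sum over $j<J$ lies in $[1,2]$, and put
\[
\gamma=\min_{j<J}\langle v_{j+1}-v_j,-v_{j+1}\rangle
=\min_{j<J}|v_j|^2(\cos^3\varphi-\cos^4\varphi)>0 .
\]
Next, let $\delta_n=1/(n\ln^2n)$. Choose an even $n_0\ge4$ so large that
\begin{gather*}
\sum_{n\ge n_0}\delta_n\le\rho,\qquad e^{-n_0}\le\min\{\eps,t_1^*,t_2^*\},\qquad
4n_0e^{-n_0}<\tfrac12v^*\delta_{n_0},\\
2(n+2)e^{-n}<\delta_n\delta_{n+1}\quad\text{for all }n\ge n_0 .
\end{gather*}
Given $\xi_J>0$, define $\xi_j=\xi_{j+1}\exp(-\gamma/(4\xi_{j+1}))$ for $j=J-1,\dots,0$. The
number $\xi_0\in(0,\xi_J)$ depends continuously on $\xi_J$. We can therefore choose
$\xi_J\le\min\{\gamma^2/8,e^{-n_0}\}$ so that $\xi_0=e^{-3n_1/2}$ for some even $n_1>n_0$. Put
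$r_n=\rho+\sum_{l=n}^{n_1}\delta_l$.

The block has two phases. The first consists of the points
\[
v=r_n,\qquad t=\begin{cases}(e^{-n},e^{-2n})&n\text{ even},\\
(e^{-2n},e^{-n})&n\text{ odd},\end{cases}\qquad n=n_0,\dots,n_1 .
\]
For $n_0\le n<n_1$, we give the weight $a_i(r_n)=(n+2)/(n-1)$ to the smaller coordinate $t_i$.
The second phase consists of the points $v=v_j$, $t=(\xi_j,\xi_j)$, for $j=0,\dots,J$. Thus
the first phase drives $t$ toward the boundary while $w$ stays fixed, and the second lets $t$
grow back while $w$ moves. Properties (a) and (c) are clear. We check (b) for the four kinds
of steps.
\begin{itemize}
\item \emph{The step leaving $(v^*,w^*,t^*)$.} At all test points,
$S'\ge\frac12v^*\delta_{n_0}$ and $|S''|\le4n_0e^{-n_0}$.
\item \emph{The step leaving $r_n$, with $n<n_1$.} Here $S'\ge\delta_n\delta_{n+1}$. By the
choice of weights, $S''=\pm(n+2)\big[(\hat t_1-\hat t_2)-(t_1^+-t_2^+)\big]$. Both differences
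have modulus at most $e^{-n}$, so $|S''|\le2(n+2)e^{-n}$.
\item \emph{The step leaving $r_{n_1}$.} Here
$S''=\frac{n_1}2(\hat t_2-\hat t_1)=0$ and
$S'=\delta_{n_1}(\rho-\operatorname{Re}\hat v)>0$.
\item \emph{The step leaving $v_j$, with $j<J$.} For $\hat t=(\zeta,\zeta)$ we have
$S''=\frac\gamma2(\zeta/\xi_{j+1}-1)$. At the origin, this gives $S\ge\gamma/2$. At later
points of the block, $\zeta/\xi_{j+1}\ge\exp(\gamma/(4\xi_{j+2}))$. Hence
$S''\ge\gamma^2/(8\xi_J)\ge1$, while $S'\ge-4\rho^2>-1$.
\end{itemize}

\smallskip
\emph{Concatenation.} Start from $(1/2,\,0,\,(1/2,1/2))$ and append blocks one after another,
with the sign $+$ if $w^*\le0$ and $-$ otherwise. By (c), $w$ stays in $[-2,2]$ and does not
converge. Choose decreasing tolerances, each so small that the finitely many functions $S$ of
the previous steps exceed half of their value at the origin whenever
$|\hat v|,\hat t_1,\hat t_2\le\eps$. This is possible because $S$ does not depend on $\hat w$.
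By (a) and (b), $\beta_k>0$ for all $k$.

\smallskip
\emph{The weights.} Let $a_i-1$ be the supremum of the tent functions of height $3/(n-1)$ and
half-width $\delta_n/2$, centered at the radii $r_n$ (of all blocks) at which $a_i>1$ was
prescribed. All other radii of the sequence are at distance at least $\delta_n$ from $r_n$, so
$a_i$ takes the required values. The $\alpha$-H\"older constant of a tent is at most
$\frac3{n-1}(2n\ln^2n)^\alpha$, which is bounded in $n$ for each $\alpha<1$. Hence $a_i$ is
$\alpha$-H\"older continuous, and Lemma~\ref{lem:fit} completes the proof.
\end{proof}

\section{Application to penalized Poisson likelihood estimation}\label{sec:application}

The EM majorant of a Poisson likelihood is built from logarithms whose coefficients vanish on
the boundary. These kernels are not regular up to the boundary. We show that
Proposition~\ref{prop:length} still applies once the conditional expectations of the hidden
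counts are added to the state.

\subsection{Model and majorants}

Let $\cD=(0,+\infty)^d$. Let $H\in[0,+\infty)^{n\times d}$ have no zero row or column, and let
$c\in(0,+\infty)^d$, $b\in(0,+\infty)^n$ and $r\in[0,+\infty)^n$. Detectors with zero counts
contribute only to the linear term below. On $\overline\cD$, we consider
\[
f(x)=\langle c,x\rangle+\mathcal L(x)+R(x),\qquad
\mathcal L(x)=-\sum_{j=1}^nb_j\ln\mu_j(x),\qquad\mu_j(x)=(Hx)_j+r_j .
\]
The function $g$ is as in Assumption~\ref{as:fg}. The penalty $R\colon\R^d\to\R$ is convex and
differentiable, $R+g$ is bounded below, and
\[
(\forall x,y\in\cD)\qquad D_R(x,y)\le\tfrac12\|x-y\|_{A(y)}^2 .
\]
Here $\|x\|_A^2=\langle x,Ax\rangle$, and $y\mapsto A(y)$ is locally Lipschitz on
$\overline\cD$ with symmetric positive definite values. Huber penalties with their
half-quadratic curvatures are a typical instance, after adding a multiple of the identity if
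needed. The kernels are
\begin{equation}\label{eq:EM}
h_y(x)=-\sum_{i=1}^da_i(y)\ln x_i+\tfrac12\|x\|^2_{A(y)},\qquad
a_i(y)=y_i\sum_{j=1}^n\frac{b_jH_{ji}}{\mu_j(y)} .
\end{equation}
When $A(y)$ is diagonal and $g$ is the indicator function of $\overline\cD$,
\eqref{eq:VBMM} is a modified EM algorithm of the type introduced by De Pierro \cite{DePierro}.

\subsection{Convergence}

The lifting in the next proof is the one behind the analysis of EM by Csisz\'ar and
Tusn\'ady \cite{CT}.

\begin{proposition}\label{prop:EM}
For every $x^0\in\cD$, the sequence generated by \eqref{eq:VBMM} with the kernels
\eqref{eq:EM} has finite length and converges to a minimizer of $F$. Moreover,
$F(x^k)-\min F=o(1/k)$.
\end{proposition}

\begin{proof}
Put $H_{j0}=r_j$, and give every point of $\cD$ a coordinate of index $0$ equal to $1$. For
$(j,i)$ in $\mathcal I=\{(j,i)\mid H_{ji}>0\}$, let $P_{ji}(y)=b_jH_{ji}y_i/\mu_j(y)$. Then
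$\sum_iP_{ji}(y)=b_j$, and $\sum_jP_{ji}(y)=a_i(y)$ for $i\ge1$. The Kullback-Leibler
divergence between $P(z)$ and $P(y)$ is therefore
\begin{equation}\label{eq:K}
\mathcal K(z,y)=\sum_{(j,i)\in\mathcal I}P_{ji}(z)\ln\frac{P_{ji}(z)}{P_{ji}(y)}
=\sum_{i=1}^da_i(z)\ln\frac{z_i}{y_i}+\mathcal L(z)-\mathcal L(y).
\end{equation}
Since $\partial_i\mathcal L(y)=-a_i(y)/y_i$, the inequality $\mathcal K(y,\cdot)\ge0$ and the
bound on $D_R$ give $f\le q_y$. The function $q_y$ is strongly convex and tends to $+\infty$
at the boundary, so Assumption~\ref{as:h} holds. As $F$ is coercive, the iterates are bounded.
Let $U$ be an open ball containing their closure, and let $\cB=\cD\cap U$.

Put $y=x^k$, $x=x^{k+1}$ and $A=A(y)$, and let $z\in\cD$. The inequality in \eqref{eq:opt}
reads
\[
g(x)-g(z)\le\langle c+\nabla R(y)+A(x-y),z-x\rangle+\sum_{i=1}^da_i(y)\Big(1-\frac{z_i}{x_i}\Big).
\]
Adding $R(x)-R(z)\le\langle\nabla R(y),x-z\rangle+\frac12\|x-y\|_A^2$, we obtain
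\begin{equation}\label{eq:EM1}
F(x)-F(z)\le\mathcal L(x)-\mathcal L(z)+\sum_{i=1}^da_i(y)\Big(1-\frac{z_i}{x_i}\Big)
+\tfrac12\|z-y\|_A^2-\tfrac12\|z-x\|_A^2 .
\end{equation}
For $P,Q,t>0$ we have $P\ln t+Q(1-t)\le P\ln(P/Q)-P+Q$. Apply this with $P=P_{ji}(z)$,
$Q=P_{ji}(y)$ and $t=z_i/x_i$, and sum over $\mathcal I$. By \eqref{eq:K}, the result is
\begin{equation}\label{eq:EM2}
\mathcal K(z,x)+\mathcal L(x)-\mathcal L(z)+\sum_{i=1}^da_i(y)\Big(1-\frac{z_i}{x_i}\Big)
\le\mathcal K(z,y).
\end{equation}
On $\hat\cB=(0,1+\max_jb_j)^{\mathcal I}\times\cB$, consider the family
\[
\hat\phi_{(Q,y)}(P,x)=\sum_{(j,i)\in\mathcal I}P_{ji}\ln P_{ji}+\tfrac12\|x\|^2_{A(y)} .
\]
It is regular by Example~\ref{ex:poly}. Write $\hat z=(P(z),z)$, and let $\hat D_k$ be the
Bregman divergence of $\hat\phi_{\hat x^k}$. Then \eqref{eq:EM1} and \eqref{eq:EM2} give
\[
(\forall z\in\cB)\qquad
F(x^{k+1})-F(z)\le\hat D_k(\hat z,\hat x^k)-\hat D_k(\hat z,\hat x^{k+1}).
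\]
This is \eqref{eq:fejer} for the lifted sequence, with $\lambda_{x^k}=1$. By
Proposition~\ref{prop:length}, $(\hat x^k)$ has finite length, and hence so does $(x^k)$. The
proofs of parts (ii) and (iii) of Theorem~\ref{th:main} now apply with
$\hat D_k(\hat z,\hat x^k)$ in place of $D_{x^k}(z,x^k)$.
\end{proof}

\section{Conclusion}

For regular families of kernels, convexity alone forces bounded VBMM iterates to have finite
length and to converge to a minimizer, whether or not that minimizer is interior or unique.
Within this class, the condition $p<2$ cannot be relaxed to $p\le2$, and Lipschitz dependence
on the current point cannot be relaxed to H\"older dependence.

Two questions remain. Our constants grow very quickly with the dimension, and we have not
tried to optimize them. Also, the counterexample with H\"older weights uses small factors
$\lambda_y$, and we do not know whether one exists with $\lambda_y\equiv1$.

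\end{document}
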